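# Sharp Stability Thresholds in Controlled Random Walks for Two-Queue and Gradient Scheduling Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduling field assigns a weight vector to each state of a queueing network, and the $\mu$-MaxWeight policy schedules greedily with these weights. Wunder, Zhou and Kasparick stated that the policy is throughput optimal whenever the normalized field gives vanishing weight to short queues and is asymptotically constant over windows of bounded size. We show that this is false, and we find how large the windows must be. We assume bounded i.i.d. arrivals and services and keep the condition on short queues. For two queues, windows of size $\log r$ at backlog $r$ make every field throughput optimal, while windows of size $o(\log r)$ admit transience. For gradient fields on three or more queues, the critical size is a half-iterate $\Lambda$ of the logarithm, $\Lambda(\Lambda(r))=\log r$. Windows of size $\Lambda$ give throughput optimality with no assumption on the length of the gradient, while windows of size $o(\Lambda)$ admit null recurrence. In both stable cases all moments of the backlog are bounded. Without the gradient assumption, no sublinear window suffices for three queues.

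**1. Introduction.** The MaxWeight policy of Tassiulas and Ephremides [9] weights each queue by its length and is throughput optimal. Other weights are often preferred for reasons of delay or cost, so one would like to know which weights preserve this property.

The established general results use the gradient of a potential, which also serves as a Lyapunov function. Ross, Bambos and Michailidis [8] treat quadratic potentials. Meyn's $h$-MaxWeight [6] treats perturbations of monotone potentials with Lipschitz gradient. The broadest criterion of this kind that we know is Leonardi's [5, Theorem 5]. It asks for a superlinear potential whose value, gradient and Hessian change by a vanishing relative amount under bounded shifts. All these results restrict the length of the weight vector, although the policy depends only on its direction.

Wunder, Zhou and Kasparick [10, Theorem 4.1] proposed a criterion on the direction alone, which is used again in [2, Theorem 1]. Far from the origin, short queues should have negligible weight, and the direction should be nearly constant over bounded distances.

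That criterion is not sufficient, even for two queues. We replace "bounded distances" by "distances of order $W(r)$ at backlog $r$" and find the critical window $W$. For bounded i.i.d. inputs, with the condition on short queues unchanged, the results are as follows.

| Fields | Always throughput optimal | Counterexample |
|---|---|---|
| all fields, two queues | $W=\log$ | transient, for every $W=o(\log)$ |
| gradient fields, $m\ge3$ queues | $W=\Lambda$ | null recurrent, for every $W=o(\Lambda)$ |
| all fields, three queues | no sublinear window | transient |

The function $\Lambda$ grows faster than every power of $\log r$ and more slowly than every power of $r$. The stability conclusion is also stronger than the one stated in [10]. The unspecified stability function there becomes $\exp(pW)$ for two queues and $\exp(pW\circ W)$ for gradient fields, for every $p>0$.

Informally, the thresholds arise as follows. Noise carries the queues across a stabilizing strip of width $W(r)$ with probability exponentially small in $W(r)$. With two queues, the excursion that follows has polynomial length, which leads to the logarithm. With three queues, one queue can act as a clock while the other two amplify each other. The backlog then grows to a size $R$ with $W(R)\approx r$. The probability $e^{-W(W(R))}$ must offset a duration of order $R$, which leads to $\Lambda$.

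The proofs use several known ideas. Drift over a state-dependent number of steps is due to Malyshev and Men'shikov and to Meyn and Tweedie; see [7]. Geometric growth caused by emptying queues in turn goes back to Kumar and Seidman [4]. We also use Glaeser's gradient estimate for nonnegative functions [1], and the classical construction of half-iterates from an Abel function (see Kneser [3]).

*Notation.* We write $\|x\|$ for the maximum norm, and balls refer to this norm. Further, $s(x)=\sum_ix_i$, $e_i$ is the $i$-th unit vector, and $\mathbf 1=\sum_i e_i$. Inequalities between vectors hold componentwise. The letter $C$ denotes positive constants that may change from line to line.

**2. System Model.** We use the controlled random walk of [10]. The backlog $Q(t)\in\mathbb N_0^m$ obeys

$$Q(t+1)=[Q(t)+B(t+1)U(t)]^++A(t+1).\tag{2.1}$$

The pairs $(A(t),B(t))\in\mathbb N_0^m\times\mathbb Z^{m\times l}$ are i.i.d. with means $(\alpha,B)$. They are bounded, as in the proof in [10]. The control $U(t)$ lies in $\mathcal U=\{u\in\{0,1\}^l:\mathbf Cu\le\mathbf 1\}$, where $\mathbf C$ is the constituency matrix.

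A *scheduling field* is a map $\mu:\mathbb R_+^m\to\mathbb R_+^m$ that vanishes exactly at the origin. Put $\bar\mu=\mu/\|\mu\|_1$. In state $x$ the $\mu$-MaxWeight policy selects

$$u^*(x)\in\operatorname*{arg\,min}_{u\in\mathcal U}\ \langle\mu(x),Bu+\alpha\rangle,\tag{2.2}$$

with ties broken by a fixed rule. As in [10], we assume that the state $0$ is accessible from every state. We verify this in each counterexample.

**2.1. Examples.** The counterexamples use two single-hop networks. In both, at most one control is active per slot.

*Network I* has two queues. The arrival vector is $e_1$ or $e_2$ with probability $7/32$ each, and $0$ otherwise. Services are independent of arrivals. Control $i\in\{1,2\}$ removes one packet from queue $i$ with probability $3/8$. Control 3 removes $e_1$ or $e_2$ with probability $1/4$ each, and nothing otherwise. With $g=\bar\mu_1-\bar\mu_2$, the policy uses control 1 if $g>1/3$, control 2 if $g<-1/3$, and control 3 if $|g|<1/3$.

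*Network II* has $m\ge3$ queues with independent Binomial$(6,0.3)$ arrivals, of mean $1.8$. A control removes either five packets from a single queue or two packets from every queue. If $\max_i\bar\mu_i>2/5$, the policy serves a single queue of largest weight.

**3. Preliminaries.**

**3.1. Stability.** Let $\mathcal V$ be the convex hull of $\{Bu+\alpha:u\in\mathcal U\}$. We call the network *stabilizable* if some $v\in\mathcal V$ has all coordinates negative. This holds under the criterion of [10] that $0$ is an interior point of $\mathcal V$. Networks I and II satisfy that criterion.

A field is *throughput optimal* if (2.2) makes every stabilizable network positive recurrent. The chain is *$f$-stable* if $\sup_t\mathbb E_x f(Q(t))<\infty$ for every initial state $x$.

**3.2. Conditions on the Field.** A *window* is a nondecreasing function $W:[0,\infty)\to[1,\infty)$ with $W(r)=o(r)$ and $W(2r)\le C_WW(r)$ for some constant $C_W$. Only large arguments matter, so we regard $\log r$ and $r^\beta$, $0<\beta<1$, as windows. In the following conditions, limits are taken as $\|x\|\to\infty$ in $\mathbb R_+^m$.

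- **(C1)** For every $C>0$, $\|\bar\mu(y)-\bar\mu(x)\|_1\to0$ uniformly over $y\in\mathbb R_+^m$ with $\|y-x\|\le CW(\|x\|)$.
- **(C2)** For every $C>0$ and every $i$, $\bar\mu_i(x)\to0$ uniformly over $x$ with $x_i<C$.
- **(C3)** There is $h\in C^1(\mathbb R_+^m)$ with $\nabla h\ge0$ everywhere and $\nabla h\neq0$ outside a bounded set, such that $\bar\mu-\nabla h/\|\nabla h\|_1\to0$.

Every gradient field $\mu=\nabla h$ with $h\in C^1$ satisfies (C3). If $\mu_i(x)=0$ whenever $x_i=0$, we say that $\mu$ *vanishes on the faces*. For such a field, (C1) implies (C2).

In these terms, Theorem 4.1 of [10] asserts that (C1) with $W\equiv1$ and (C2) imply throughput optimality for every $m$.

**3.3. The Half-Iterate of the Logarithm.** Define $\ell(r)=r$ on $[0,1]$ and $\ell(r)=1+\ell(\log r)$ for $r\ge1$. This is a $C^1$ bijection of $[0,\infty)$ with $\ell'>0$, and $\ell'(r)\le1/r$ for $r\ge1$. For $r\ge 1/2$ set

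$$\Lambda(r)=\ell^{-1}\big(\ell(r)-\tfrac12\big).$$

For large $r$ we have $\Lambda(\Lambda(r))=\log r$ and $\log\Lambda(r)=\Lambda(\log r)$.

LEMMA 3.1. *The function $\Lambda$ is a window. As $r\to\infty$,*

$$\frac{\log\Lambda(r)}{\log r}\to0,\qquad\frac{\log\Lambda(r)}{\log\log r}\to\infty,\qquad\Lambda\big(\Lambda(r)\log r\big)\sim\log r.$$

*Proof.* Since $\ell'\to0$, both $y-\Lambda(y)$ and $\Lambda(y)-\log y$ tend to infinity. Taking $y=\log\log r$ gives the first two limits.

Next, $\Lambda'(r)=\Lambda'(\log r)\Lambda(r)/r$ and $\Lambda(r)<r$. By induction $\Lambda'$ is bounded, and hence $\Lambda'(r)=O(r^{-1/2})$. With $y=\log r$,

$$\log\frac{\Lambda(r\Lambda(r))}{\Lambda(r)}=\Lambda(y+\Lambda(y))-\Lambda(y)=O\big(\Lambda(y)y^{-1/2}\big)\to0.$$

This implies $\Lambda(2r)\sim\Lambda(r)$. Replacing $r$ by $\Lambda(r)$ gives the last assertion. □

**4. $\mu$-MaxWeight Network Control.**

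**4.1. Sharp Stability Conditions.** For two queues no potential needs to be assumed.

THEOREM 4.1. *Consider the system (2.1), (2.2) with $m=2$, and let $W$ be a window.*

*(a) Suppose $W(r)\ge\log r$ for large $r$. Then every field satisfying (C1) and (C2) is throughput optimal. Every stabilizable network is $f$-stable with $f(x)=\exp(pW(\|x\|))$, for all $p>0$.*

*(b) Suppose $W(r)=o(\log r)$. Then some field satisfying (C1) and (C2) makes Network I irreducible and transient.*

*Proof.* See Appendix A for (a) and Appendix B for (b). □

With more queues, the logarithm still guarantees recurrence under (C3). Positive recurrence requires a larger window, which is the same for all $m\ge3$.

THEOREM 4.2. *Consider the system (2.1), (2.2) with $m\ge3$, and let $W$ be a window.*

*(a) Suppose $W(W(r))\ge\log r$ for large $r$, as holds for $W=\Lambda$. Then every field satisfying (C1)–(C3) is throughput optimal. Every stabilizable network is $f$-stable with $f(x)=\exp(pW(W(\|x\|)))$, for all $p>0$.*

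*(b) Suppose $W(r)\ge\log r$ for large $r$. Under every field satisfying (C1)–(C3), every stabilizable network visits $0$ infinitely often almost surely.*

*(c) Suppose $W=o(\Lambda)$. Then some smooth gradient field satisfying (C1) and (C2) makes Network II irreducible and null recurrent.*

*(d) Suppose $W(r)=r^\beta$ with $0<\beta<1$, and let $\gamma>\beta^2$. Then for some smooth gradient field satisfying (C1) and (C2), the stationary mean of $\exp(\|Q\|^\gamma)$ in Network II is infinite.*

*Proof.* See Appendix A for (a), (b) and Appendix C for (c), (d). □

Part (d) shows that the tail exponent $\beta^2$ given by part (a) is optimal. Condition (C3) cannot be traded for a larger window.

PROPOSITION 4.3. *For $m=3$ there is a field that satisfies (C2), satisfies (C1) for every window, and makes the state $0$ transient in a stabilizable network.*

*Proof.* See Appendix D. □

REMARK 1. In part (a) of both theorems, $f(x)\ge\|x\|^p$ for large $x$. Thus all moments of the backlog are bounded in time.

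REMARK 2. With $W\equiv1$, Theorems 4.1(b) and 4.2(c) contradict [10, Theorem 4.1] for every $m\ge2$. They do not affect Lemma A.1 of [10], where the normalized field is itself a gradient. The step that fails is the extension to general fields, through Lemma A.2 of [10] and the drift estimate after it.

REMARK 3. Theorem 4.2(a) assumes nothing about the growth or convexity of $h$, or about $\|\nabla h\|$. It does not contain the results of [5], which allow nonmonotone potentials and need only bounded windows. Part (c) shows that bounded windows no longer suffice once control of the gradient's length is dropped.

**5. Policy Design.** The conditions can be checked by differentiating the normalized field.

COROLLARY 5.1. *Let $\mu$ vanish on the faces, and let $\bar\mu$ be $C^1$ outside a bounded set. Each of the following implies throughput optimality, with all moments bounded:*

1. *$m=2$ and $\|D\bar\mu(x)\|=o(1/\log\|x\|)$;*
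2. *(C3) holds and $\|D\bar\mu(x)\|=o(1/\Lambda(\|x\|))$.*

*The derivative bound in 2 holds if $\|D\bar\mu(x)\|=O(\|x\|^{-\beta})$ for some $\beta>0$.*

*Proof.* The mean value theorem gives (C1) with $W=\log$ or $W=\Lambda$, and (C2) follows. Apply part (a) of the theorems; the proof of Theorem 4.2(a) works for every $m$. The last sentence follows from Lemma 3.1. □

As an example, take the two-queue tandem policy of [10, Section 5], with $d_1>0$ and $d_2\ge0$. Its weights are asymptotically linear expressions multiplied by

$$1-\exp\Big(-\frac{x_i}{\theta(1+x_j)}\Big),\qquad\{i,j\}=\{1,2\}.$$

The field vanishes on the faces, and $\mu(x)/\|x\|$ differs by $o(1)$ from a continuous nonvanishing function of $x/\|x\|$. Hence (C1) holds for every window. Theorem 4.1(a) confirms that this policy is throughput optimal for all $\theta>0$. It also bounds $\mathbb E\exp(\|Q(t)\|^\beta)$ for every $\beta<1$.

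**6. Conclusion.** For bounded i.i.d. inputs, stability can be guaranteed by conditions on the direction of the weights alone, provided that the window grows with the backlog. The critical window is $\log r$ for two queues and $\Lambda(r)$ for gradient fields on three or more queues. We have not determined the corresponding thresholds for unbounded arrivals.

**Appendix A. Proof of Theorems 4.1(a) and 4.2(a), (b).**

We use a potential only to order the states. The Lyapunov function will be the largest cost of a path that follows the drift.

Fix a stabilizable network. Choose $\epsilon\in(0,1)$ and $v\in\mathcal V$ with $v\le-5\epsilon\mathbf 1$. Let $K\ge1$ bound both $\|B(t)u\|$ and $\|Q(t+1)-Q(t)\|$. Put $\delta=\epsilon/(2K+2)$.

LEMMA A.1. *Let $m=2$ and assume (C1). There is a smooth $h$ with $\nabla h>0$ and $\delta\|x\|\le h(x)\le4\|x\|$ on $\mathbb R_+^2$, such that*

$$\limsup_{\|x\|\to\infty}\Big\|\bar\mu(x)-\frac{\nabla h(x)}{\|\nabla h(x)\|_1}\Big\|_1\le\delta.\tag{A.1}$$

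*Proof.* Let $g=\bar\mu_1-\bar\mu_2$, with $g(0)=0$. Interpolate the values $g([y]^+)$, $y\in\mathbb Z^2$, by a smooth partition of unity whose supports have bounded diameter. This gives a smooth $\tilde g:\mathbb R^2\to[-1,1]$. By (C1), $\tilde g-g\to0$ at infinity in the quadrant.

In the coordinates $s=x_1+x_2$ and $z=x_1-x_2$, consider the equation

$$ds/dz=-(1-\delta)\tilde g.$$

Its right side is smooth and bounded, so it has a global smooth flow. Let $h(x)$ be the value at $z=0$ of the solution through $x$. Then $\partial_sh>0$ and $\partial_zh=(1-\delta)\tilde g\,\partial_sh$. In the original coordinates,

$$\nabla h=\partial_sh\cdot\big(1+(1-\delta)\tilde g,\ 1-(1-\delta)\tilde g\big).$$

Since $\bar\mu=\frac12(1+g,1-g)$, this gives (A.1). On the quadrant, $|h-s|\le(1-\delta)|z|\le(1-\delta)s$, which gives the bounds on $h$. □

From now on, $h$ is the function of Lemma A.1 in the setting of Theorem 4.1, and the function of (C3) in the setting of Theorem 4.2. In both cases it is nondecreasing and satisfies (A.1).

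For a parameter $L\ge1/\epsilon$ let $n(x)=\lceil LW(\|x\|)\rceil$. Call a state $y$ a *successor* of a state $x\ne0$ if

$$\|y-x\|\le Kn(x)\quad\text{and}\quad\langle\bar\mu(x),y-x\rangle\le-3\epsilon n(x).$$

LEMMA A.2. *Put $\kappa=\epsilon^2/(8K^2)$. For each $L$ and all sufficiently large $R$, every state $x$ with $\|x\|>R$ satisfies $Kn(x)\le\|x\|$ and*

$$\Pr\nolimits_x\{Q(n(x))\text{ is not a successor of }x\}\le e^{-\kappa n(x)}.\tag{A.2}$$

*Moreover, every successor $y$ of $x$ satisfies*

$$h\big(y+\epsilon n(x)\mathbf 1\big)<h(x).\tag{A.3}$$

*Proof.* The first assertion follows from $W(r)=o(r)$.

The mean increment in a state $y$ is $Bu^*(y)+\alpha+z(y)$, where $z(y)$ comes from the truncation in (2.1). Here $0\le z_i(y)\le K$, and $z_i(y)=0$ unless $y_i<K$. By (2.2) and (C2), the inner product of the mean increment with $\bar\mu(y)$ is at most $-5\epsilon+o(1)$.

For $n=n(x)$ slots the chain stays within distance $Kn$ of $x$. By (C1), the increments of $\langle\bar\mu(x),Q(t)\rangle$ in these slots have conditional means at most $-4\epsilon$ when $R$ is large. The centered increments are bounded by $2K$, so Azuma's inequality gives (A.2).

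For (A.3), put $w=y+\epsilon n\mathbf 1-x$. Then $\|w\|\le(K+1)n$ and $\langle\bar\mu(x),w\rangle\le-2\epsilon n$. By (A.1) and (C1), the normalized gradient of $h$ on the segment from $x$ to $x+w$ is within $\ell_1$-distance $2\delta$ of $\bar\mu(x)$. Its inner product with $w$ is therefore at most $-\epsilon n$. So $h$ decreases strictly along the segment. □

Let $\mathcal B=\{x\in\mathbb N_0^m:\|x\|\le R\}$. A *descent* is a finite sequence $x^0,\dots,x^k$, $k\ge0$, of states outside $\mathcal B$, each a successor of the one before.

LEMMA A.3. *The states of a descent are distinct and satisfy $W(\|x^j\|)\le\|x^0\|$. In the setting of Theorem 4.1 they also satisfy $\|x^j\|\le4\|x^0\|/\delta$.*

*Proof.* By (A.3) and monotonicity, $h$ decreases strictly along a descent. This gives distinctness and, with Lemma A.1, the last assertion.

By (A.2), each $x^j$ has a successor $y$, and $h(y+\epsilon n(x^j)\mathbf 1)<h(x^0)$. Since $h$ is nondecreasing, the inequality $y+\epsilon n(x^j)\mathbf 1\ge x^0$ must fail. As $y\ge0$, we get $\|x^0\|>\epsilon n(x^j)\ge W(\|x^j\|)$. □

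*Proof of part (a) of both theorems.* Fix $p$, and let $f$ be as in the respective theorem. There is a constant $a$, independent of $L$, such that for large $R$ every descent satisfies

$$2\|x^j\|\le e^{aW(\|x^0\|)}\quad\text{and}\quad f(2x^j)\le e^{aW(\|x^0\|)}.\tag{A.4}$$

For Theorem 4.1, this follows from $\|x^j\|\le4\|x^0\|/\delta$, from $W\ge\log$, and from the doubling property of $W$. For Theorem 4.2, it follows from the doubling property and

$$\log\|x^j\|\le W(W(\|x^j\|))\le W(\|x^0\|).$$

Choose $L\ge1/\epsilon$ with $\kappa L\ge(m+2)aC_W+1$, and then choose $R$. Set $V=0$ on $\mathcal B$. For $x\notin\mathcal B$ set

$$V(x)=\sup\sum_{j=0}^kn(x^j)f(2x^j),$$

with the supremum over all descents starting at $x$. By (A.4) and distinctness, a descent has at most $e^{maW(\|x\|)}$ states. Since $n(x^j)\le\|x^j\|$,

$$V(x)\le e^{(m+2)aW(\|x\|)}.\tag{A.5}$$

Let $x\notin\mathcal B$ and $y=Q(n(x))$. If $y$ is a successor of $x$, then $V(y)\le V(x)-n(x)f(2x)$ by the definition of $V$. In any case $\|y\|\le2\|x\|$. By (A.2), (A.5) and the choice of $L$, the non-successors contribute at most $e^{-1}$ to $\mathbb E_xV(y)$. Hence

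$$\mathbb E_xV\big(Q(n(x))\big)\le V(x)-\tfrac12n(x)f(2x).\tag{A.6}$$

Divide time into blocks, where a block starting in state $x$ has length $n(x)$. During such a block $f(Q(t))\le f(2x)$. Let $\tau=\inf\{t\ge1:Q(t)\in\mathcal B\}$. Summing (A.6) until a block ends in $\mathcal B$ gives

$$F(x):=\mathbb E_x\sum_{t<\tau}f(Q(t))\le2V(x),\qquad x\notin\mathcal B.$$

Conditioning on the first step shows that $F$ is finite on $\mathcal B$ too. Since $f\ge1$, the finite set $\mathcal B$ has finite mean hitting and return times. As $0$ is accessible from each of its states, the chain is positive recurrent.

Finally, decompose according to the last visit to $\mathcal B$ up to time $t$. This gives $\mathbb E_xf(Q(t))\le F(x)+\sum_{y\in\mathcal B}F(y)$ for all $t$. □

*Proof of Theorem 4.2(b).* Choose $L\ge1/\epsilon$ with $\kappa L\ge m+1$. Since $W\ge\log$, we can take $R$ so large that $\sum_{y\notin\mathcal B}e^{-\kappa n(y)}\le1/2$.

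Run blocks until one ends in $\mathcal B$ or fails to end in a successor. The starting states of these blocks form a descent. By Lemma A.3 they are distinct and lie in a finite set. A union bound with (A.2) shows that a failure occurs with probability at most $1/2$.

So $\mathcal B$ is reached with probability at least $1/2$ from every state. The probability of reaching $0$ is then bounded below uniformly in the initial state. By Lévy's zero-one law, $0$ is visited infinitely often almost surely. □

**Appendix B. Proof of Theorem 4.1(b).**

The first lemma is used in Appendix C as well.

LEMMA B.1. *If $\mu$ vanishes on the faces, then Networks I and II are irreducible under (2.2).*

*Proof.* In a state $x\ne0$, the selected control serves some queue of positive weight, and that queue is nonempty. So $0$ can be reached through slots without arrivals. Conversely, whichever control is used, there is a positive probability that a prescribed queue grows by one and all others stay unchanged. So every state can be reached from $0$. □

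*The field.* Let $s_k=\lceil1.05^k\rceil$ and $\sigma_k=3\lceil\sqrt{kW(s_k)}\rceil+1$. Then $W(s_k)=o(\sigma_k)$ and $\sigma_k=o(k)$. For a large $k_0$, the intervals $D_k=[s_k-\sigma_k,s_k+\sigma_k]$, $k\ge k_0$, are disjoint. Let $D$ be their union.

Define a continuous $g_0:\mathbb R\to[-1,1]$ by $g_0(s)=(-1)^k(s-s_k)/\sigma_k$ on $D_k$, with $g_0$ constant on each interval of the complement of $D$. With $s=x_1+x_2$ and $z=x_1-x_2$, put for $x\ne0$

$$\theta=[2|z|/s-1]^+,\qquad g=(1-\theta)g_0(s)+\theta\operatorname{sgn}z,\qquad\mu=\tfrac12(1+g,\,1-g).$$

This field vanishes on the faces. On $\{s\ge s_{k-1}\}$ its Lipschitz constant is $O(1/\sigma_{k-1})$, and $W(s_{k+1})=o(\sigma_{k-1})$. Thus (C1) and (C2) hold.

*An auxiliary walk.* Consider the walk on $\mathbb Z^2$ that has no truncation and selects its control from $g_0(s)$ in place of $g$. There are no ties, since $3$ does not divide $\sigma_k$. In the cone $\mathcal K=\{s>0,\ |z|\le s/2\}$ it has the same transitions as Network I. Let $S(t)$ and $Z(t)$ be its coordinates $s$ and $z$.

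The process $S$ is a birth–death chain. Its up and down probabilities $(p_s,q_s)$ are $(35/128,27/128)$ under controls 1 and 2. They are $(7/32,9/32)$ under control 3, which is used only in $D$. So $q_s/p_s$ equals $27/35$ outside $D$ and is at most $5/3$ times as large in $D$.

By the standard escape formula for birth–death chains, the expected total number of visits to $s$ is at most

$$\frac1{p_s}\sum_{j\ge s}\ \prod_{i=s+1}^j\frac{q_i}{p_i}.\tag{B.1}$$

If $k_0$ is large and $s\in D_k$, then $(s,j]$ contains at most $2\sigma_k+(j-s)/10$ integers of $D$. Since $(27/35)(5/3)^{1/10}<1$, the quantity (B.1) is $O((5/3)^{2\sigma_k})$. The expected total time in $D_k$ is therefore $e^{o(k)}$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely this time is finite for all $k$ and at most $\sqrt{s_k}$ for large $k$. Because $S(t)\le S(0)+t$, only $O(\sqrt t)$ of the first $t$ slots are spent in $D$.

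Outside $D$, the drift of $S$ is $1/16$ and the drift of $Z$ is $-\frac38\operatorname{sgn}g_0(S)$. The strong law for martingales with bounded increments gives, almost surely,

$$S(t)=\frac t{16}+o(t),\qquad Z(t)=-\frac38\sum_{u<t}\operatorname{sgn}g_0(S(u))+o(t).$$

Fix $\eta>0$. For large $u$, the signs of $g_0(S(u))$ and $g_0(u/16)$ agree unless $|u/16-s_k|\le\eta s_k$ for some $k$. Such $u$ have upper density $O(\eta)$. Hence

$$Z(t)=-6I(t/16)+o(t),\qquad I(s):=\int_0^s\operatorname{sgn}g_0(u)\,du.$$

The sign of $g_0$ alternates on intervals whose lengths grow geometrically with ratio $1.05$, up to rounding. An alternating sum of increasing terms is bounded by its last term, so $|I(s)|\le(0.05+o(1))s$. Thus $\limsup|Z(t)|/S(t)\le0.3$.

The auxiliary walk therefore tends to infinity and eventually stays in $\mathcal K$. By the Markov property, from some state it tends to infinity without ever leaving $\mathcal K$ with positive probability. The same is then true of Network I, which is transient by Lemma B.1. □

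**Appendix C. Proof of Theorem 4.2(c), (d).**

Let $r_k$ and $\sigma_k$, $k\ge0$, be nondecreasing sequences tending to infinity, with

$$r_{k-1}=o(r_k),\qquad\sigma_k\log r_k=o(r_{k-1}),\qquad W(2r_k)=o(\sigma_k).\tag{C.1}$$

They are specified at the end. We discard finitely many initial terms, so that the inequalities used below, which follow from (C.1) for large $k$, hold for all $k$.

The field has a wall of thickness about $\sigma_k$ at total backlog $r_k$. In the shell between two walls, one queue acts as a clock. It can run down only if two other queues are nearly emptied in turn, and this makes the total backlog grow geometrically.

**C.1. Two smoothing operations.** A function $F:\mathbb R^m\to\mathbb R$ is called *topical* if it is nondecreasing and $F(x+t\mathbf 1)=F(x)+t$. It is then 1-Lipschitz, and its gradient is a probability vector wherever it exists. Maxima and minima of topical functions are topical.

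Fix a smooth probability density supported in the unit ball. Let $M_k$ denote convolution with its rescaling to radius $\sigma_k$. If $F$ is topical, then $M_kF$ is smooth and topical, $|M_kF-F|\le\sigma_k$, and the Hessian of $M_kF$ is $O(1/\sigma_k)$. We also have:

**(M)** On the ball of radius $\sigma_k$ about $x$, $|F-M_kF(x)|\le2\sigma_k$. The gradient $\nabla M_kF(x)$ is an average of $\nabla F$ over this ball.

Fix a smooth convex $\chi$ with $\chi(t)=|t|/2$ for $|t|\ge1$. Define the smooth minimum

$$a\wedge_\sigma b=\frac{a+b}2-\sigma\chi\Big(\frac{a-b}\sigma\Big).$$

It is nondecreasing in both arguments, preserves topicality, and has second derivatives $O(1/\sigma)$. It lies between $\min(a,b)-\sigma/2$ and $\min(a,b)$, and equals $\min(a,b)$ if $|a-b|\ge\sigma$. Consequently:

**(S)** If one argument exceeds $a\wedge_\sigma b$ by more than $3\sigma/2$, the smooth minimum coincides locally with the other argument.

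**C.2. The potential.** Put $d_k=10\sigma_k$ and $\rho_k=r_k-15m\sigma_k$. Define the wall function $P_k(x)$ as the unique $v$ with

$$\sum_i\max(x_i-v,\,d_k)=r_k.$$

It is topical and piecewise affine. The definition gives

$$\max_ix_i-r_k\le P_k(x)\le\max_ix_i-\frac{r_k}m,\qquad P_k(x)\ge\frac{s(x)-r_k}m,\tag{C.2}$$

$$P_k(x)\le-5\sigma_k\quad\text{if }x\ge0\text{ and }s(x)\le\rho_k.\tag{C.3}$$

For each shell $k\ge1$ select a clock coordinate and two other coordinates. The selection is made in C.4, and all estimates are uniform in it. Within one shell, we label the clock 3 and the other two coordinates 1 and 2. We write $d=d_k$, and let $w(n)\in\{1,2\}$ have the parity of $n$.

Run through the following topical functions in order. The initial stage is

$$\max\{x_3-d,\ \max_ix_i-b\},\qquad b\text{ increasing from }d\text{ to }\infty.$$

It is followed by the layers $n=1,\dots,\lceil r_k/d\rceil$, where layer $n$ consists of

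$$\min\big\{x_3-nd,\ \max\{x_3-a,\ x_{w(n)}-b\}\big\}.\tag{C.4}$$

In (C.4), first $b=d$ and $a$ increases from $nd$ to $(n+1)d$. Then $a=(n+1)d$ and $b$ increases from $d$ to $\infty$.

The initial stage leads from $\max_ix_i-d$ to $x_3-d$. Layer $n$ leads from $x_3-nd$ to $x_3-(n+1)d$. On bounded sets these functions do not depend on $b$ once $b$ is large. So we can parametrize the family as $\Phi_\lambda$, $\lambda\in[k-1,k]$, jointly continuous in $(\lambda,x)$ and nonincreasing in $\lambda$. Put

$$G_\lambda=M_k\max\{P_k,\Phi_\lambda\},\qquad\Psi_\lambda=(M_{k-1}P_{k-1})\wedge_{\sigma_{k-1}}G_\lambda.$$

At $\lambda=k-1$, we have $G_\lambda\ge\max_ix_i-11\sigma_k$. By (C.1) and (C.2), $\Psi_{k-1}=M_{k-1}P_{k-1}$. At $\lambda=k$, we have $\Phi_\lambda\le x_3-r_k\le P_k$, and the same two relations give $\Psi_k=M_kP_k$.

The shells thus join to one family $\Psi_\lambda$, $\lambda\ge0$, of smooth topical functions. It is continuous and nonincreasing in $\lambda$, and tends to $-\infty$ locally uniformly.

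Choose a smooth $\eta$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\eta'>0$ in between. Choose a smooth $\zeta$ with $\zeta'>0$ on $[0,4mr_0^2)$ and $\zeta'=0$ afterwards. Define

$$h(x)=\zeta(\|x\|_2^2)+\int_0^\infty\eta(\Psi_\lambda(x))\,d\lambda,\qquad\mu=\nabla h.$$

Then $h$ is smooth, and $\mu\ge0$ on $\mathbb R_+^m$. If $0<\|x\|<2r_0$, the first term has nonzero gradient. If $\|x\|\ge2r_0$, then $\Psi_0(x)>0$, so $\Psi_\lambda(x)=0$ for some $\lambda$ and the second term has nonzero gradient. For $\|x\|>2\sqrt m\,r_0$,

$$\bar\mu(x)\text{ is an average of the vectors }\nabla\Psi_\lambda(x)\text{ with }|\Psi_\lambda(x)|<1.\tag{C.5}$$

**C.3. Properties of the field.**

LEMMA C.1. *The field $\mu$ vanishes on the faces and satisfies (C1) and (C2). If $x\ge0$, $\|x\|>2\sqrt m\,r_0$ and $\Psi_\lambda(x)=0$, then $\|\bar\mu(x)-\nabla\Psi_\lambda(x)\|_1<1/10$.*

*Proof.* Suppose $x_i=0$, $\lambda\in[k-1,k]$ and $|\Psi_\lambda(x)|<1$. By (S), an argument of the smooth minimum contributes to $\nabla\Psi_\lambda(x)$ only if its modulus at $x$ is at most $2\sigma_{k-1}$. Such an argument is $M_jF$, where either $j=k-1$ and $F=P_{k-1}$, or $j=k$ and $F=\max\{P_k,\Phi_\lambda\}$.

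By (M), $y_i-F(y)\le5\sigma_j$ on the ball of radius $\sigma_j$ about $x$. By construction, $F$ is locally independent of $y_i$ wherever $y_i-F(y)<d_j=10\sigma_j$. Hence $\partial_i\Psi_\lambda(x)=0$, and so $\mu_i(x)=0$.

Next let $x,y\ge0$ with $\|x\|>2r_{k-1}$. Suppose that $|\Psi_\lambda(x)|<1$, $|\Psi_{\lambda'}(y)|<1$ and $\theta:=(\|x-y\|+2)/\sigma_k\le1$. We claim that

$$\|\nabla\Psi_\lambda(x)-\nabla\Psi_{\lambda'}(y)\|_1\le C\sqrt\theta.\tag{C.6}$$

On the ball of radius $\sigma_k$ about $x$, both functions have modulus at most $2\sigma_k$. By (C.2), $\Psi_{k-1}\ge r_{k-1}/2>4\sigma_k$ there. Thus $\lambda,\lambda'>k-1$. If $\lambda\le k$, then $\Psi_\lambda=G_\lambda$ on the ball by (S). If $\lambda>k$, all smoothing scales in $\Psi_\lambda$ are at least $\sigma_k$. In either case its Hessian on the ball is $O(1/\sigma_k)$. The same holds for $\lambda'$.

Since the family is ordered, one of the two functions $H=\pm(\Psi_\lambda-\Psi_{\lambda'})$ is nonnegative. It satisfies $H(x)\le\theta\sigma_k$. For $\|v\|\le1$, Taylor's formula gives

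$$0\le H(x+\sqrt\theta\,\sigma_kv)\le\sqrt\theta\,\sigma_k\langle\nabla H(x),v\rangle+C\theta\sigma_k.$$

Hence $\|\nabla H(x)\|_1\le C\sqrt\theta$. Also $\|\nabla\Psi_{\lambda'}(x)-\nabla\Psi_{\lambda'}(y)\|_1\le C\theta$, which proves (C.6).

For $2r_{k-1}<\|x\|\le2r_k$ we have $W(\|x\|)=o(\sigma_k)$. So (C.5) and (C.6) give condition (C1), and (C2) follows. Taking $y=x$ and $k=1$ gives the last assertion, because $\sigma_1$ is large. □

For $k\ge2$ define the core of shell $k$ by

$$\mathcal K_k=\{x\in\mathbb N_0^m:\ r_{k-1}+4m\sigma_{k-1}\le s(x)\le\rho_k,\ \ x_3\ge2d\}.$$

LEMMA C.2. *In every state $x\in\mathcal K_k$, the policy in Network II serves a single queue. If moreover $|x_3-(n+\frac12)d|\le5$ and $x_{w(n)}\ge2d$ for some $n$, it serves queue $w(n)$.*

*Proof.* By (C.2) and (C.3), $\Psi_{k-1}(x)\ge3\sigma_{k-1}$ and $\Psi_k(x)\le-4\sigma_k$. Choose $\lambda\in(k-1,k)$ with $\Psi_\lambda(x)=0$. By (S), $\Psi_\lambda=G_\lambda$ near $x$.

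On the ball of radius $\sigma_k$ about $x$, we have $|\max\{P_k,\Phi_\lambda\}|\le2\sigma_k$ by (M), while $P_k\le-4\sigma_k$. So $|\Phi_\lambda|\le2\sigma_k$ on the ball, and $\nabla\Psi_\lambda(x)$ is an average of $\nabla\Phi_\lambda$.

In the initial stage we would have $\Phi_\lambda(x)\ge x_3-d\ge10\sigma_k$. Hence $\Phi_\lambda$ belongs to a layer, and it depends on at most two coordinates. Some coordinate of $\nabla\Psi_\lambda(x)$ is then at least $1/2$. By Lemma C.1, $\max_i\bar\mu_i(x)>2/5$, so a single queue is served.

Under the additional assumptions, every $y$ in the ball satisfies

$$y_3-nd\ge3\sigma_k,\qquad y_3-(n+1)d\le-3\sigma_k,\qquad y_{w(n)}-d\ge9\sigma_k.$$

Since $|\Phi_\lambda(y)|\le2\sigma_k$, the first two inequalities force $\Phi_\lambda$ to belong to layer $n$. The first and third exclude $b=d$ in (C.4). Thus $a=(n+1)d$, and $\Phi_\lambda(y)=y_{w(n)}-b$ on the ball. So $\nabla\Psi_\lambda(x)=e_{w(n)}$ and $\bar\mu_{w(n)}(x)>9/10$. □

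**C.4. Crossing the shells.**

LEMMA C.3. *Let $k\ge2$, and let $y$ be a state with $\rho_{k-1}<s(y)\le\rho_{k-1}+6m$. Suppose that the clock of shell $k$ is a largest coordinate of $y$. From $y$, the chain reaches $\{s>\rho_k\}$ before $0$ with probability at least $e^{-C\sigma_{k-1}}$.*

*Proof.* First require that every queue receives six packets in each of $\lceil19\sigma_{k-1}\rceil$ slots. This has probability at least $e^{-C\sigma_{k-1}}$. Every queue grows by at least one in each of these slots. Restarting time at their end, we have $Q(0)\in\mathcal K_k$ and $Q_3(0)\ge r_{k-1}/(2m)$.

Next require that

$$\sum_{u=1}^t\big(A_1(u)+A_2(u)+A_3(u)\big)\ge5.2\,t\qquad\text{for all }t\ge1.\tag{C.7}$$

The summands have mean $5.4$, so this event has a positive probability that does not depend on $k$.

Let $\tau$ be the exit time from $\mathcal K_k$, and put $T=Q_1+Q_2+Q_3$. By Lemma C.2, at most five packets leave per slot before $\tau$. For $t\le\tau$ we obtain

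$$s(Q(t))\ge s(Q(0))+t/5,\qquad T(t)\ge T(0)+t/5.$$

So $\tau$ is finite, and either $s(Q(\tau))>\rho_k$ or $Q_3(\tau)<2d$. We show that the second case is impossible.

Suppose it occurs. Let $N=\lfloor r_{k-1}/(8md)\rfloor$, so that $Q_3(0)\ge4Nd$. For $2\le n<N$, let $t_n$ be the first $t$ with $Q_3(t+1)\le(n+\frac12)d$. Then $t_{N-1}\le\dots\le t_2<\tau$. At time $t_n$, queue 3 is served and its length is within $5$ of $(n+\frac12)d$. Lemma C.2 forces

$$Q_{w(n)}(t_n)<2d.$$

Put $u_n=T(0)+t_n/5$. Then $T(t_n)\ge u_n\ge4Nd$ and $Q_3(t_n)\le Nd\le u_n/4$. For $n\ge3$ it follows that

$$Q_{w(n-1)}(t_n)-Q_{w(n-1)}(t_{n-1})\ge\tfrac34u_n-4d\ge\tfrac12u_n.$$

A queue loses at most five packets per slot. Hence $t_{n-1}-t_n\ge u_n/10$, and so $u_{n-1}\ge1.02\,u_n$. This yields

$$r_k\ge T(t_2)\ge u_2\ge1.02^{N-3}.$$

But $N/\log r_k\to\infty$ by (C.1), which is a contradiction. □

We now select the clocks. Choose the clock of shell 1 arbitrarily, and fix a state $y^1$ with $\rho_1<s(y^1)\le\rho_1+6m$. Given $y^{k-1}$, let the clock of shell $k$ be a largest coordinate of $y^{k-1}$. The other two coordinates are arbitrary.

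Start the chain at $y^{k-1}$. Let $y^k$ be a state through which it is most likely to enter $\{s>\rho_k\}$ for the first time, before visiting $0$. This definition is not circular. On $\{s\le\rho_k\}$ we have $\Psi_\lambda\le\Psi_k<-1$ for all $\lambda\ge k$, so later shells do not affect the field there.

There are at most $(r_k+1)^m$ possible entry states, and all satisfy $s\le\rho_k+6m$. Lemma C.3 and the strong Markov property give

$$\Pr\nolimits_{y^1}\{\text{reach }\{s>\rho_k\}\text{ before }0\}\ \ge\ \exp\Big(-C\sum_{j<k}(\sigma_j+\log r_j)\Big).\tag{C.8}$$

**C.5. Choice of the sequences.**

*Proof of (c).* Replace $W$ by $\max(W,\log)$. This only strengthens (C1), and still $W=o(\Lambda)$. Starting from a large $r_0$, define $r_k$ and $\sigma_k$ by

$$r_{k-1}=\Lambda(r_k)\log r_k,\qquad\sigma_k=\sqrt{W(2r_k)\Lambda(r_k)}.$$

By Lemma 3.1, $\log r_{k-1}=o(\log r_k)$ and $W(2r_k)=o(\Lambda(r_k))$. So $\sigma_k=o(\Lambda(r_k))$, and (C.1) holds. The same lemma gives

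$$\sigma_{k-1}=o\big(\Lambda(\Lambda(r_k)\log r_k)\big)=o(\log r_k).$$

The sum in (C.8) is therefore $o(\log r_k)$, and the probability there is at least $r_k^{-o(1)}$.

At most $2m$ packets leave per slot, so reaching $0$ from $\{s>\rho_k\}$ takes at least $\rho_k/(2m)$ slots. The mean time to reach $0$ from $y^1$ is thus at least $r_k^{1-o(1)}$ for every $k$, and so it is infinite. The chain is irreducible by Lemma B.1 and recurrent by part (b). Hence it is null recurrent. □

*Proof of (d).* Choose $\beta'\in(\beta,1)$ with $\beta\beta'<\gamma$. Take $r_{k-1}=r_k^{\beta'}$ and $\sigma_k=r_k^\beta\log r_k$. Then (C.1) holds, and the sum in (C.8) is $r_k^{\beta\beta'+o(1)}$.

By part (a) and Lemma B.1, the chain has a unique stationary law $\pi$. The ratio $\pi\{s>\rho_k\}/\pi(0)$ is the mean number of visits to $\{s>\rho_k\}$ in an excursion from $0$. Such an excursion visits $y^1$ with positive probability. So (C.8) gives

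$$\pi\{s>\rho_k\}\ge\exp\big(-r_k^{\beta\beta'+o(1)}\big).$$

On this set $\|x\|\ge r_k/(2m)$. Letting $k\to\infty$ shows that $\sum_x\pi(x)\exp(\|x\|^\gamma)=\infty$. □

**Appendix D. Proof of Proposition 4.3.**

Use Network II with $m=3$, but with Binomial$(5,0.36)$ arrivals. The arrival rates are unchanged.

Let $\Delta$ be the probability simplex and $\xi^*$ its center. On the plane of $\Delta$ put $\psi(\xi)=1-3\min_i\xi_i$. This function is positively homogeneous in $\xi-\xi^*$ and equals $1$ on the boundary of $\Delta$.

For $\xi\in\Delta$, let $\xi'$ be obtained by rotating $\xi$ about $\xi^*$ in this plane. The angle is $180^\circ$ when $\psi(\xi)\le3/4$, and decreases linearly to $0$ as $\psi(\xi)$ increases to $1$. For $x\ne0$ and $\xi=x/s(x)$ define

$$\mu(x)=\xi^*+\min\{4\psi(\xi),1\}\,\frac{\xi'-\xi^*}{\psi(\xi')},$$

with $\mu(x)=\xi^*$ if $\xi=\xi^*$.

This is a continuous function of $\xi$ with values in $\Delta$, so (C1) holds for every window. It equals $\xi$ on the boundary, so it vanishes on the faces and (C2) holds. As in Lemma B.1, $0$ is accessible from every state.

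If $\psi(\xi)\ge1/2$, then $\mu$ lies on the boundary of $\Delta$. Its largest coordinate is at least $1/2$, so a single queue is served. When $s$ is large, the inequality $\psi\ge1/2$ is preserved in the next slot, as follows.

- If $\psi>3/4$, this holds because the increments are bounded.
- If $1/2\le\psi\le3/4$, the rotation reverses the order of the coordinates, so a shortest queue is served. It holds at least $s/12\ge5$ packets and receives at most five, so it does not grow. The other queues do not shrink. Hence $\psi$ does not decrease.

Start from a state with $x_1=0$ and $s(x)$ large. On the event (C.7), which again has positive probability, induction gives $\psi\ge1/2$ and $s(Q(t))\ge s(x)+t/5$ for all $t$. Such starting states are accessible from $0$, through slots with arrival vector $(0,5,5)$. Therefore $0$ is transient. □
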